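\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Typical right-hand sides and the multiplier at infinity]{Multiplier rules for sequences of constraints: typical right-hand sides and the multiplier at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multiplier rule of Bachir and Lyu for a sequence of inequality constraints requires convergence in the Lipschitz norm, sublinear Dini derivatives and, in its Karush--Kuhn--Tucker form, a constraint qualification. It also contains a multiplier ``at infinity'' which belongs to none of the constraints. We ask which of these features remain when the right-hand sides form a typical convergent sequence. We prove that all three hypotheses can then be deleted: the rule holds for every locally bounded and locally equi-Lipschitz sequence of constraints, in every normed space. Whether the multiplier at infinity can be deleted depends on the space. For a Banach space, this is possible for all Lipschitz problems if and only if the dimension is finite, for all convex problems if and only if the space is reflexive, and for all convex problems with a Gateaux-differentiable limit constraint if and only if it is a Grothendieck space.
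\end{abstract}

\maketitle
{\bf Keywords:} Lagrange multipliers; Countably many constraints; Dini derivative; Gaussian measure; $\Gamma$-null set; Reflexivity; Grothendieck space.

{\bf 2020 Mathematics Subject Classification:} Primary 90C34, 90C46, 46N10. Secondary 46B10, 46G05, 90C31.
\tableofcontents

\section{Introduction}\label{S1}

For problems with finitely many inequality constraints, it has long been known that the Karush--Kuhn--Tucker conditions can fail only for exceptional right-hand sides. Clarke \cite{Cl} deduced this from the monotonicity of the value function, and Spingarn and Rockafellar \cite{SR} obtained finer results for smooth data.

For infinitely many constraints, exact multiplier rules usually require convexity or some uniformity in the index. Examples are the uniform differentiability used by Mordukhovich and Nghia \cite{MN} and the equi-Gateaux differentiability used by Bachir and Blot \cite{BB}. Bachir and Lyu \cite{BL} consider a sequence of constraints $f_n\le 0$ under their property $(H)$: the upper Dini derivatives at the solution $\hat x$ are sublinear, and $(f_n)$ converges to a function $f_\infty$ in the Lipschitz norm near $\hat x$. They obtain a Fritz John rule, and a Karush--Kuhn--Tucker rule under a constraint qualification \cite[Corollary 2]{BL}. Their rules contain an additional multiplier attached to $f_\infty$, which we call the \emph{multiplier at infinity}. For convex data satisfying Slater's condition, Hantoute, Kruger and L\'opez \cite[Theorem 3.1]{HKL} have since proved strong duality with a Lagrangian of the same form, where $f_\infty=\limsup_n f_n$ and no convergence is assumed.

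The multipliers of \cite{BL} lie in the dual of the space $c$ of convergent sequences. This suggests letting the right-hand side vary in $c$. Let $\Omega$ be a nonempty open subset of a real normed space $E$ and let $f_n:\Omega\to\R$, $n\geq 0$. For $b\in c$, consider
\begin{equation*}
(\mathcal{P}_b)
\left\{
\begin{array}{l}
\min f_0\\
x\in \Omega\\
f_{n}(x) \leq b_n \text{ for all } n\geq 1.
\end{array}
\right.
\end{equation*}
Our question is the following. \emph{For a typical $b$, is the property $(H)$ still needed, and is the multiplier at infinity still present?}

Here ``typical'' has two meanings, and our results hold for both. The first is that $b=a+\xi$, where $\xi$ is a nondegenerate Gaussian noise and the centre $a$ is generic in the sense of Baire; the conclusion then holds almost surely. The second is that $b$ avoids a $\Gamma$-null set in the sense of Lindenstrauss and Preiss \cite{LP}.

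Theorem \ref{thm1} answers the first half of the question. For typical $b$, the Karush--Kuhn--Tucker rule holds at every solution near which the constraints are uniformly bounded and equi-Lipschitz. No convergence, convexity, sublinearity, uniform differentiability or constraint qualification is required, and $f_0$ is arbitrary. The price, compared with the rules quoted above, is the exceptional set of right-hand sides.

Theorems \ref{thm2} and \ref{thm3} answer the second half. On a Banach space $E$, the multiplier at infinity can be removed for typical $b$
\begin{itemize}
\item from all Lipschitz problems if and only if $\dim E<\infty$;
\item from all convex problems if and only if $E$ is reflexive;
\item from all convex problems with $f_\infty$ Gateaux-differentiable if and only if $E$ is a Grothendieck space.
\end{itemize}
When the condition on $E$ fails, a single problem of the class needs this multiplier for \emph{every} $b\in c$. The closest result we know is due to Correa, Hantoute and L\'opez \cite{CHL}. For a fixed right-hand side, they show that the biconjugate relaxation of a convex problem in a nonreflexive space may have a gap, which they close by adding a constraint built from $f_\infty$.

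We follow the classical principle that derivatives of the value function are multipliers (see Borwein and Zhu \cite{BZ}). Gateaux derivatives of monotone functions exist almost everywhere by a theorem of Borwein, Burke and Lewis \cite{BBL}, but they do not suffice once $(H)$ is dropped. The additional uniformity comes from Proposition \ref{prop1}. Its $\Gamma$-null half is a theorem of Zaj\'{\i}\v{c}ek \cite{Za}, based on \cite{LP}. Its Gaussian half is proved here.

Section \ref{S2} contains this proposition and two lemmas. The three theorems are proved in Section \ref{S3}. The examples of Section \ref{S4} show that neither the noise nor the genericity of its centre can be omitted, and that finitely supported multipliers are not enough.

\section{Some intermediate results}\label{S2}

The space $c$ of convergent sequences $b=(b_n)_{n\geq1}$ carries the sup-norm and the coordinatewise order. We write $b_\infty=\lim_n b_n$ and $I=\{1,2,\dots\}\cup\{\infty\}$. The dual of $c$ is $\ell^1(I)$, with $\langle\lambda,b\rangle=\sum_{n\in I}\lambda_nb_n$. A sum includes the index $\infty$ only when it is written over $I$. We denote by $e_n$, $\one_{(N,M]}$ and $\one_{>M}$ the indicator sequences of $\{n\}$, $\{N+1,\dots,M\}$ and $\{M+1,M+2,\dots\}$, and we put $\one=(1,1,\dots)$. The upper Dini derivative is
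$$D^+f(x)(u)=\limsup_{s\to0^+}\frac{f(x+su)-f(x)}{s}\in[-\infty,+\infty].$$
A Banach space is a \emph{Grothendieck space} if weak$^*$ convergent sequences in its dual converge weakly. Reflexive spaces and $\ell^\infty$ are examples \cite{Gr}.

\medskip
\paragraph{\bf The property $(L)$} We say that $(L)$ holds at $\hat x\in\Omega$ if the functions $f_n$, $n\geq1$, are uniformly bounded and have a common Lipschitz constant $K>0$ on some open ball $B(\hat x,r)\subset\Omega$. On this ball the function
$$f_\infty:=\limsup_{n\to\infty} f_n$$
is then finite and $K$-Lipschitz. For $\lambda\in\ell^1_+(I)$ we define there the Lagrangian $L_\lambda=f_0+\sum_{n\in I}\lambda_nf_n$. The property $(H)$ implies $(L)$.

\medskip
\paragraph{\bf Negligible sets} A Gaussian measure on $c$ is nondegenerate if it is carried by no closed affine hyperplane. A set is \emph{Gauss null} if it lies in a Borel set which is null for all these measures, centred or not.

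Let $\Gamma$ be the Fr\'echet space of continuous maps $\gamma:[0,1]^\N\to c$ with continuous partial derivatives, with the topology of uniform convergence of $\gamma$ and of each partial derivative. A set is \emph{$\Gamma$-null} if it lies in a Borel set $B$ such that $\gamma^{-1}(B)$ has product Lebesgue measure zero for residually many $\gamma\in\Gamma$ \cite[Definition 2.1]{LP}.

\begin{definition}
A set $A\subset c$ is negligible if it has both of the following properties.

$(N1)$ For every centred nondegenerate Gaussian measure $\mu$ on $c$, there is a residual set of $a\in c$ such that $a+\xi\notin A$ for $\mu$-almost every $\xi$.

$(N2)$ $A$ is $\Gamma$-null.
\end{definition}

Negligible sets form a $\sigma$-ideal. They have empty interior, because $\mu$ has full support.

We shall use two known theorems on cone-monotone functions. They apply because $c$ is isomorphic to $c_0$ and its positive cone has nonempty interior. Let $v:c\to\R$ be nonincreasing.

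\smallskip
$(D1)$ $v$ is Gateaux-differentiable outside a Gauss null set (\cite{BBL}; see also \cite{Du}).

$(D2)$ $v$ is Fr\'echet-differentiable outside a $\Gamma$-null set \cite{Za}.

\begin{definition}
A function $v:c\to[-\infty,+\infty]$ is flat at $b$ if it is finite near $b$, has a Gateaux derivative $v'(b)$, and satisfies $\liminf_{t\to0^+}\omega_t(v,b)=0$, where
$$\omega_t(v,b):=\sup_{\|d\|\leq1}\left|\frac{v(b+td)-v(b)}{t}-\langle v'(b),d\rangle\right|.$$
\end{definition}

Thus flatness is Fr\'echet differentiability along one sequence of scales.

\begin{proposition}\label{prop1}
Let $v:c\to[-\infty,+\infty]$ be nonincreasing. The set of points where $v$ is finite but not flat is negligible. The set of points where $v$ is finite but not Fr\'echet-differentiable is $\Gamma$-null.
\end{proposition}

\begin{proof}
{\bf Step 1: reductions.} At a point where $v$ is finite, flatness and Fr\'echet differentiability pass from $\arctan v$ to $v$ by the chain rule. So we may suppose that $v$ is bounded. The second assertion and $(N2)$ now follow from $(D2)$, and it remains to prove $(N1)$.

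The function $w(b)=\sup_{s>0}v(b+s\one)$ is bounded, nonincreasing and lower semicontinuous, and
$$w(b)\leq v(b)\leq w(b-s\one)\qquad(b\in c,\ s>0).$$
Suppose that $w$ is flat at $b$. Then $v(b)=w(b)$, and
$$w(b+td)\leq v(b+td)\leq w(b+t(d-\eta\one))\qquad(t,\eta>0).$$
Since $\eta$ is arbitrary, $v'(b)$ exists and equals $w'(b)$, and $\omega_{t/2}(v,b)\leq2\omega_t(w,b)$. Hence $v$ is flat at $b$. Replacing $v$ by $w$, we may suppose that $v$ is Borel.

\smallskip
{\bf Step 2: the residual set of centres.} Fix $\mu$ as in $(N1)$ and put
$$V(a)=\int v(a+\xi)\,d\mu(\xi).$$
The Cameron--Martin space $\mathcal H$ of $\mu$ is dense in $c$. For $h\in\mathcal H$, the Cameron--Martin formula gives
$$V(a+th)=\int v(a+\xi)\exp\Big(t\hat h(\xi)-\tfrac{t^2}{2}|h|_{\mathcal H}^2\Big)\,d\mu(\xi),$$
where $\hat h$ is a centred Gaussian variable of variance $|h|^2_{\mathcal H}$ (see \cite[Sections 2.4 and 3.6]{Bo}). As $v$ is bounded, the quotients $(V(a+th)-V(a))/t$, $0<|t|\leq 1$, are bounded uniformly in $a$, and they converge uniformly in $a$ when $t\to0$.

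By density, some $h\in\mathcal H$ satisfies $h\geq\one$. Then
$$V(a+\|d\|h)\leq V(a+d)\leq V(a-\|d\|h),$$
so $V$ is Lipschitz. By density again, the difference quotients of $V$ converge uniformly in $a$ for every direction in $c$. In particular the functions $\pi_n:=-\partial V/\partial e_n$ are continuous and nonnegative. Differentiating along $\one_{(0,M]}$ shows that $\sum_{n=1}^M\pi_n$ is at most the Lipschitz constant of $V$.

Therefore $\sum_{n\geq1}\pi_n$ is finite and lower semicontinuous, hence continuous at each point of a residual set $\mathcal R\subset c$. Fix $a\in\mathcal R$. All the tails $\Pi_N:=\sum_{n>N}\pi_n$ are continuous at $a$, and $\Pi_N(a)\to0$.

From now on $b=a+\xi$, and probabilities and expectations refer to $\mu$. For $t>0$ and $d,q\in c$, put
$$\Delta_t(d)=\frac{v(b+td)-v(b)}{t},$$
$$G_{N,t}(q)=\sup_{M>N}\big[\Delta_t(q-2\one_{(N,M]})-\Delta_t(q+2\one_{(N,M]})\big].$$
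The bracket is nonnegative and nondecreasing in $M$, and its expectation is
$$\int_{-2}^{2}\ \sum_{N<n\leq M}\pi_n\big(a+t(q+s\one_{(N,M]})\big)\,ds.$$
Monotone convergence and the continuity of $\Pi_N$ at $a$ yield
\begin{equation}\label{tail}
\limsup_{t\to0^+}\ \mathbb E\,G_{N,t}(q)\leq4\,\Pi_N(a)\qquad\text{for all }N\text{ and all }q\in c.
\end{equation}

\smallskip
{\bf Step 3: almost sure flatness.} By $(D1)$, the derivative $\lambda:=-v'(b)\in\ell^1_+(I)$ exists almost surely. Its coordinates $\lambda_n$, $n\geq 1$, and its norm $\|\lambda\|=\langle\lambda,\one\rangle$ are measurable, being limits of difference quotients. Fix $\varepsilon>0$. Choose $\eta>0$ and an integer $m$ such that, with probability at least $1-\varepsilon$,
\begin{equation}\label{ev1}
\eta\|\lambda\|+\sum_{n>m}\lambda_n\leq\varepsilon.
\end{equation}
The sequences of norm at most $1$ which are constant for $n>m$ form a compact set. Let $F$ be a finite subset of it such that the open balls of radius $\eta$ centred in $F$ cover it. If $\|d\|\leq1$, there is $q\in F$ with $|d_n-q_n|<\eta$ for $n\leq m$ and for $n=\infty$. Hence
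\begin{equation}\label{net}
|d-q|\leq\eta\one+2\one_{(m,M]}\qquad\text{for all sufficiently large }M.
\end{equation}

Next choose $N>m$ with $8|F|\,\Pi_N(a)<\varepsilon^2$, and put
$$q^\pm=q\pm(\eta\one+2\one_{(m,N]})\qquad(q\in F).$$
There are at most $2|F|$ such vectors. We apply \eqref{tail} and Markov's inequality to them, and we use the almost sure Gateaux differentiability. For each sufficiently small $t$ we obtain, with probability at least $1-2\varepsilon$,
\begin{equation}\label{ev2}
G_{N,t}(q^\pm)\leq\varepsilon\quad\text{and}\quad|\Delta_t(q^\pm)+\langle\lambda,q^\pm\rangle|\leq\varepsilon\qquad\text{for all }q\in F.
\end{equation}

Suppose that \eqref{ev1} and \eqref{ev2} hold. Let $\|d\|\leq1$, and take $q$ and $M>N$ as in \eqref{net}. Then
$$q^--2\one_{(N,M]}\leq d\leq q^++2\one_{(N,M]}.$$
Since $\Delta_t$ is nonincreasing,
$$-\langle\lambda,q^+\rangle-2\varepsilon\leq\Delta_t(q^+)-\varepsilon\leq\Delta_t(d)\leq\Delta_t(q^-)+\varepsilon\leq-\langle\lambda,q^-\rangle+2\varepsilon.$$
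Moreover $|\langle\lambda,d-q^\pm\rangle|\leq4\varepsilon$ by \eqref{ev1} and \eqref{net}. Thus, for each sufficiently small $t$, we have $\omega_t(v,b)\leq6\varepsilon$ outside an event of probability at most $3\varepsilon$.

Apply this with $\varepsilon=2^{-k}$ and a corresponding $t_k<1/k$. By the Borel--Cantelli lemma, $\omega_{t_k}(v,b)\to0$ almost surely. This proves $(N1)$.
\end{proof}

In the rest of the paper, $v$ is the value function
$$v(b)=\inf\{f_0(x):x\in\Omega,\ f_n(x)\leq b_n\text{ for all }n\geq1\},$$
which is nonincreasing on $c$. In the next lemma, the increments $(f_n(x)-f_n(\hat x))_n$ need not belong to $c$, so they cannot be used directly as a perturbation of $b$.

\begin{lemma}\label{lem1}
Let $\hat x$ be a solution of $(\mathcal P_b)$ at which $(L)$ holds, with constant $K$ on $B(\hat x,r)$. Suppose that $v$ is Gateaux-differentiable at $b$, and put $\lambda=-v'(b)$. Then $\lambda\in\ell^1_+(I)$ and $\lambda_n(f_n(\hat x)-b_n)=0$ for all $n\in I$. Moreover, for all sufficiently small $t>0$,
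\begin{equation}\label{lag}
L_\lambda(x)-L_\lambda(\hat x)\geq-t\,\omega_t(v,b)\qquad\text{whenever }K\|x-\hat x\|\leq t.
\end{equation}
\end{lemma}

\begin{proof}
Since $v$ is monotone and finite at $b\pm t\one$ for small $t$, it is finite near $b$. Monotonicity also gives $\lambda\geq0$.

If $n<\infty$ and $f_n(\hat x)<b_n$, then $\hat x$ is feasible for $b-te_n$ when $t>0$ is small. So $v(b-te_n)=v(b)$ and $\lambda_n=0$. If $f_\infty(\hat x)<b_\infty$, the same argument applies to the direction $\one_{>M}$ for $M$ large, and it gives $\lambda_\infty=0$.

Let $K\|x-\hat x\|\leq t<Kr$, and put $\delta_n=f_n(x)-f_n(\hat x)$ for $n\in I$. For all $n\in I$ we have $|\delta_n|\leq t$ and $f_n(x)-b_n\leq\delta_n$. For an integer $N$, define
$$d^N_n=\begin{cases}\delta_n&\text{if }n\leq N,\\ \max\{\delta_\infty,\ f_n(x)-b_n\}&\text{if }n>N.\end{cases}$$
Since $\limsup_n(f_n(x)-b_n)=f_\infty(x)-b_\infty\leq\delta_\infty$, the sequence $d^N$ converges to $\delta_\infty$. Also $\|d^N\|\leq t$, and $x$ is feasible for $b+d^N$. Consequently
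$$f_0(x)\geq v(b+d^N)\geq f_0(\hat x)-\langle\lambda,d^N\rangle-t\,\omega_t(v,b).$$
When $N\to\infty$, $\langle\lambda,d^N\rangle$ tends to $\sum_{n\in I}\lambda_n\delta_n$, and \eqref{lag} follows.
\end{proof}

The last lemma will provide problems in which the multiplier at infinity persists. The terminology refers to Bernstein's lethargy theorem.

\begin{definition}
An equi-Lipschitz sequence $(g_n)_{n\geq1}$ of real functions on a Banach space $Y$ is lethargic if it converges pointwise to a function $g_\infty\geq0$ and if, for every $a\in c_0$, there is $y\in Y$ with $g_n(y)<a_n$ for all $n\geq1$.
\end{definition}

\begin{lemma}\label{lem2}
Let $Y$ be a Banach space.

$(a)$ If $\dim Y=\infty$, there is a lethargic sequence on $Y$.

$(b)$ If $Y$ is not reflexive, there is a lethargic sequence of convex functions.

$(c)$ If $Y$ is not a Grothendieck space, there is a lethargic sequence in $Y^*$.
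\end{lemma}

\begin{proof}
Given $a\in c_0$, the sequence $r_n=1/n+\sup_{k\geq n}|a_k|$ decreases to $0$ and satisfies $-r_n<a_n$. In each case we define $(g_n)$ independently of $a$, and then find $y$ with $g_n(y)\leq-r_n$ for all $n$.

$(a)$ Take subspaces $Y_1\subset Y_2\subset\cdots$ with $\dim Y_n=n$, and let $Z$ be the closure of their union. The functions $g_n=\dist(\cdot,Z)-\dist(\cdot,Y_n)$ are $2$-Lipschitz and tend pointwise to $0$. Bernstein's theorem \cite[Section 2.5]{Ti} states that every sequence decreasing to $0$ equals $(\dist(y,Y_n))_n$ for some $y\in Z$. We apply it to $(r_n)$.

$(b)$ By a theorem of James \cite{Ja}, there are $\theta>0$ and sequences $(y_k)$ and $(p_n)$ in the unit balls of $Y$ and $Y^*$ such that $p_n(y_k)=\theta$ for $n\leq k$ and $p_n(y_k)=0$ for $n>k$. Let $Q$ be the convex cone of all sums $\sum_k\tau_ky_k$ with $\tau\in\ell^1_+$, and put
$$h_n(y)=\inf_{w\in Q}\big(\|y-w\|-p_n(w)\big).$$
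We have $-p_n(y)\leq h_n(y)\leq\|y\|$. The function $h_n$ is convex and $1$-Lipschitz, and it equals $-p_n$ on $Q$. For $w=\sum_k\tau_ky_k\in Q$, the numbers $p_n(w)=\theta\sum_{k\geq n}\tau_k$ decrease to $0$. Hence $(h_n)$ increases to a $1$-Lipschitz function which vanishes on $Q$. The convex functions $g_n=h_n+\dist(\cdot,Q)$ therefore have a nonnegative limit. Finally, $g_n(y)=-r_n$ for $y=\theta^{-1}\sum_k(r_k-r_{k+1})y_k$.

$(c)$ There is a weak$^*$ null sequence $(p_n)$ in $Y^*$ which is not weakly null. It is bounded. After passing to a subsequence, there is $z\in Y^{**}$ with $z(p_n)\geq1$ for all $n$. Define $T:Y\to c_0$ by $Ty=(p_n(y))_n$, and consider the convex set
$$D=\{u\in c_0:\ u\leq Ty\text{ for some }y\text{ with }\|y\|\leq\|z\|\}.$$
If $\beta\in\ell^1=c_0^*$ is bounded above on $D$, then $\beta\geq0$ and
$$\sup_D\beta=\|z\|\,\Big\|\sum_{n\geq1}\beta_np_n\Big\|\geq\sum_{n\geq1}\beta_nz(p_n)\geq\|\beta\|_1.$$
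By the Hahn--Banach theorem, $\overline D$ contains the unit ball of $c_0$. So for every $u\in c_0$ there are $y'\in Y$ and $u'\in c_0$ with
$$u\leq Ty'+u',\qquad\|y'\|\leq\|z\|\,\|u\|,\qquad\|u'\|\leq\|u\|/2.$$
Iterating from $u=(r_n)$ and summing the vectors $y'$, we obtain $y\in Y$ with $Ty\geq(r_n)$. We take $g_n=-p_n$.
\end{proof}

\section{The main results}\label{S3}

\subsection{The multiplier rule for a typical right-hand side}

Let $\hat x$ be a solution of $(\mathcal P_b)$ at which $(L)$ holds. We call $\lambda\in\ell^1_+(I)$ a \emph{multiplier} at $\hat x$ if

\smallskip
$(i)$ $\lambda_n(f_n(\hat x)-b_n)=0$ for all $n\in I$,

$(ii)$ $D^+f_0(\hat x)(u)+\sum_{n\in I}\lambda_nD^+f_n(\hat x)(u)\geq0$ for all $u\in E$.
\smallskip

\noindent This is the conclusion of \cite[Corollary 2]{BL} with a nonzero coefficient on $f_0$, normalised to $1$. Condition $(ii)$ follows from

\smallskip
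$(iii)$ $D^+L_\lambda(\hat x)(u)\geq0$ for all $u\in E$.
\smallskip

\noindent Indeed, the difference quotients of the $f_n$, $n\in I$, are bounded by $K\|u\|$, so Fatou's lemma applies.

\begin{theorem}\label{thm1}
Let $E$ be a normed space, let $\Omega\subset E$ be open, and let $f_n:\Omega\to\R$, $n\geq0$, be any functions. There is a negligible set $A\subset c$ with the following property. If $b\notin A$ and $(\mathcal P_b)$ has a solution, then $\lambda(b):=-v'(b)$ exists, belongs to $\ell^1_+(I)$, and satisfies $(i)$, $(ii)$ and $(iii)$ at every solution $\hat x$ at which $(L)$ holds.

$\bullet$ For $b$ outside a $\Gamma$-null set, each of these solutions also satisfies
$$\liminf_{x\to\hat x}\frac{L_{\lambda(b)}(x)-L_{\lambda(b)}(\hat x)}{\|x-\hat x\|}\geq0.$$

$\bullet\bullet$ For $b$ outside a Gauss null set, $\lambda(b)$ satisfies $(i)$, $(ii)$ and $(iii)$ at every solution near which the $f_n$, $n\geq 1$, are Lipschitz and converge in the Lipschitz norm.
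\end{theorem}

\begin{proof}
Let $A$ be the set of points where $v$ is finite but not flat. It is negligible by Proposition \ref{prop1}. If $b\notin A$ and $(\mathcal P_b)$ has a solution, then $v(b)$ is finite, so $v$ is flat at $b$. Put $\lambda=\lambda(b)$ and choose $t_k\to0^+$ with $\omega_{t_k}(v,b)\to0$.

Let $\hat x$ be a solution at which $(L)$ holds. Lemma \ref{lem1} gives $(i)$. For $u\neq0$ and $s_k=t_k/(K\|u\|)$, it also gives
$$\frac{L_\lambda(\hat x+s_ku)-L_\lambda(\hat x)}{s_k}\geq-K\|u\|\,\omega_{t_k}(v,b)\longrightarrow0.$$
This proves $(iii)$, and hence $(ii)$.

$\bullet$ By Proposition \ref{prop1}, we may suppose that $\omega_t(v,b)\to0$ as $t\to0^+$. Apply \eqref{lag} with $t=K\|x-\hat x\|$.

$\bullet\bullet$ By $(D1)$ applied to $\arctan v$, we may suppose that $v$ is Gateaux-differentiable at $b$. Lemma \ref{lem1} again gives $(i)$. Fix $u\in E$, and for small $s>0$ put
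$$d(s)=\Big(\frac{f_n(\hat x+su)-f_n(\hat x)}{s}\Big)_{n\geq1}.$$
These sequences are uniformly bounded and converge uniformly in $s$, so they form a relatively compact subset of $c$. Take $s_k\to0^+$ such that $d(s_k)$ tends to some $d\in c$. For $\eta>0$ and $k$ large, $\hat x+s_ku$ is feasible for $b+s_k(d+\eta\one)$. Hence
$$D^+L_\lambda(\hat x)(u)\geq\lim_{k}\left(\frac{v(b+s_k(d+\eta\one))-v(b)}{s_k}+\langle\lambda,d(s_k)\rangle\right)=-\eta\|\lambda\|.$$
Letting $\eta\to0$ gives $(iii)$.
\end{proof}

Under Gaussian noise, the convergence assumed in $(H)$ thus allows an arbitrary centre in place of a generic one. Example \ref{ex1} shows that pointwise convergence does not.

\subsection{Vanishing of the multiplier at infinity}

\begin{theorem}\label{thm2}
Let $E$ be a Banach space, let $\Omega$ be open and convex, and suppose that $(L)$ holds at every point of $\Omega$. The negligible set $A$ of Theorem \ref{thm1} can be chosen so that $\lambda_\infty(b)=0$ whenever $b\notin A$, $(\mathcal P_b)$ has a solution $\hat x$, and one of the following holds.

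$(a)$ $E$ is reflexive and the $f_n$, $0\leq n<\infty$, are weakly sequentially lower semicontinuous.

$(b)$ $E$ is a Grothendieck space, the $f_n$, $0\leq n<\infty$, are convex, and $f_\infty$ is Gateaux-differentiable at $\hat x$.
\end{theorem}

\begin{proof}
The sets $C_m=\{x\in E:\|x\|\leq m,\ B(x,1/m)\subset\Omega\}$, $m\geq1$, are closed, bounded and convex, and they cover $\Omega$. Let $v_m$ be the value function obtained by replacing $\Omega$ with $C_m$. Let $A$ be the union of the negligible sets which Proposition \ref{prop1} associates with $v,v_1,v_2,\dots$

Let $b\notin A$, let $\hat x\in C_m$ be a solution as in the statement, and put $\lambda=\lambda(b)$. We have $v\leq v_m$ with equality at $b$, and both functions are flat at $b$. Hence $v_m'(b)=v'(b)=-\lambda$. It follows that, for small $t>0$ and every $M$,
$$v_m(b+t\one_{>M})\leq v_m(b)-t\lambda_\infty+t\,\omega_t(v_m,b).$$
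It is therefore enough to prove that
\begin{equation}\label{far}
\liminf_{M\to\infty}v_m(b+t\one_{>M})\geq v_m(b)\qquad\text{for every }t>0.
\end{equation}
Indeed, we then have $\lambda_\infty\leq\omega_t(v_m,b)$ for all small $t$, and flatness gives $\lambda_\infty=0$.

$(a)$ If \eqref{far} fails, there are $\alpha<v_m(b)$, integers $M_j\to\infty$ and points $x_j\in C_m$ such that $f_0(x_j)\leq\alpha$ and $f_n(x_j)\leq b_n$ for $1\leq n\leq M_j$. A subsequence converges weakly to some $x\in C_m$. This point is feasible for $b$ and satisfies $f_0(x)\leq\alpha$, a contradiction.

$(b)$ Suppose that $\lambda_\infty>0$, so that $f_\infty(\hat x)=b_\infty$. Let $p$ be the Gateaux derivative of $f_\infty$ at $\hat x$. The function $f_0+\sum_{n\geq1}\lambda_nf_n$ is convex. So $(iii)$ with $u=x-\hat x$, together with $(i)$, gives
\begin{equation}\label{conv}
f_0(x)-f_0(\hat x)+\sum_{n\geq1}\lambda_n(f_n(x)-b_n)+\lambda_\infty\,p(x-\hat x)\geq0\qquad(x\in\Omega).
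\end{equation}

Choose $n_j\to\infty$ with $f_{n_j}(\hat x)\to f_\infty(\hat x)$, and choose subgradients $p_j\in\partial f_{n_j}(\hat x)$. For $u\in E$ and small $s>0$,
$$\limsup_jp_j(u)\leq\limsup_j\frac{f_{n_j}(\hat x+su)-f_{n_j}(\hat x)}{s}\leq\frac{f_\infty(\hat x+su)-f_\infty(\hat x)}{s}.$$
Letting $s\to0$ and using $\pm u$, we see that $p_j\to p$ weak$^*$. Since $E$ is a Grothendieck space, $p_j\to p$ weakly.

Let $\varepsilon>0$. We have $b_{n_j}-f_{n_j}(\hat x)\leq\varepsilon$ for all large $j$. By Mazur's theorem, some finite convex combination $\sum_j\theta_jp_j$, involving only such indices, is within $\varepsilon$ of $p$ in norm. Let $M$ exceed all the corresponding $n_j$. If $x\in C_m$ is feasible for $b+t\one_{>M}$, then
$$p(x-\hat x)\leq\sum_j\theta_j\big(f_{n_j}(x)-f_{n_j}(\hat x)\big)+2m\varepsilon\leq(2m+1)\varepsilon.$$
Inserting this in \eqref{conv}, we obtain
$$v_m(b+t\one_{>M})\geq v_m(b)-t\sum_{n>M}\lambda_n-(2m+1)\varepsilon\lambda_\infty.$$
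Letting $M\to\infty$ and then $\varepsilon\to0$ proves \eqref{far}, which contradicts $\lambda_\infty>0$.
\end{proof}

For differentiable data we obtain the classical form of the rule, with no limit function in it. We write $d_G$ for the Gateaux derivative.

\begin{corollary}\label{cor1}
Let $\Omega$ be an open subset of a separable reflexive space. Suppose that the $f_n$, $0\leq n<\infty$, are Gateaux-differentiable and weakly sequentially lower semicontinuous, and that $(L)$ holds everywhere. Then, for $b$ outside a negligible set and for every local solution $\hat x$ of $(\mathcal P_b)$, there is $(\lambda_n)_{n\geq1}\in\ell^1_+$ such that
$$d_Gf_0(\hat x)+\sum_{n\geq1}\lambda_n\,d_Gf_n(\hat x)=0,\qquad\lambda_n(f_n(\hat x)-b_n)=0\quad(n\geq1).$$
\end{corollary}

\begin{proof}
Take a countable base of $\Omega$ consisting of open balls. Apply Theorem \ref{thm2}$(a)$ on each ball and take the union of the exceptional sets. A local solution is a solution on one of these balls, and $(ii)$ for $\pm u$ gives the equality.
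\end{proof}

The same argument extends the existence of multipliers in Theorem \ref{thm1} to all local solutions at which $(L)$ holds, whenever $E$ is separable.

\begin{remark}
If $\Omega$ and all the $f_n$ are convex, the sets $A$ above are also meagre, so no noise is needed. Indeed, $v$ is then convex. The set $\{v<+\infty\}$ is empty or convex with nonempty interior, so its boundary is nowhere dense. On its interior, $v$ is locally bounded above by monotonicity, so it is either identically $-\infty$ or finite and continuous. In the second case it is generically Fr\'echet-differentiable there, because $c^*$ is separable \cite[Section 2]{Ph}. The same applies to each $v_m$.
\end{remark}

\subsection{Characterisation of three classes of Banach spaces}

By a \emph{problem on $E$} we mean a sequence $(f_n)_{n\geq0}$ of continuous functions on $\Omega=E$ satisfying $(L)$ everywhere. Its multiplier at infinity is \emph{removable} if, for $b$ outside a negligible set, every solution of $(\mathcal P_b)$ has a multiplier with $\lambda_\infty=0$.

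\begin{theorem}\label{thm3}
Let $E$ be a Banach space.

$(a)$ $E$ is finite-dimensional if and only if the multiplier at infinity is removable for every problem on $E$.

$(b)$ $E$ is reflexive if and only if it is removable for every problem on $E$ with convex data.

$(c)$ $E$ is a Grothendieck space if and only if it is removable for every problem on $E$ with convex data and Gateaux-differentiable $f_\infty$.

$\bullet$ If $E$ lacks one of these three properties, the corresponding class contains a problem such that, for every $b\in c$, $(\mathcal P_b)$ has a solution at which any multiplier satisfies $\lambda_\infty=1$ and $\lambda_n=0$ for all $n<\infty$. Its objective is linear, and its constraints are equi-Lipschitz on $E$ and pointwise convergent. In case $(c)$ the constraints are linear.
\end{theorem}

\begin{proof}
Continuous functions on a finite-dimensional space are weakly lower semicontinuous, and so are continuous convex functions on any Banach space. Hence Theorem \ref{thm2} gives removability in the three cases. Since $c$ is not negligible, the converses follow from the last assertion, which we now prove.

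Write $E=\R\oplus Y$, where $Y$ is a closed hyperplane. Then $Y$ lacks the same property as $E$. Let $(g_n)$ be the corresponding lethargic sequence from Lemma \ref{lem2}, and put
$$f_0(s,y)=-s,\qquad f_n(s,y)=s+g_n(y)\quad(n\geq1).$$
Let $b\in c$. Every feasible point satisfies $s\leq s+g_\infty(y)\leq b_\infty$. Choose $\hat y$ with $g_n(\hat y)<b_n-b_\infty$ for all $n\geq 1$. Then $\hat x=(b_\infty,\hat y)$ is a solution, and $f_n(\hat x)<b_n$ for all $1\leq n<\infty$. For any multiplier at $\hat x$, condition $(i)$ gives $\lambda_n=0$ for $n<\infty$. Condition $(ii)$ with $u=(\pm1,0)$ then gives $\lambda_\infty=1$.
\end{proof}

\begin{remark}
Cases $(b)$ and $(c)$ are separated by $\ell^\infty$, the space used in \cite[Example 2]{BL} to illustrate Dini derivatives. On this space a convex problem can need the multiplier at infinity for every $b$. However, for typical $b$, it can do so only if $f_\infty$ fails to be Gateaux-differentiable at every solution.
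\end{remark}

\section{Examples}\label{S4}

The first example shows that the centre of the noise in Theorem \ref{thm1} cannot be arbitrary, even if one asks only for a Fritz John rule.

\begin{example}\label{ex1}
Let $E=c_0\times\R^2$, $\Omega=\{(x,y,s)\in E:s<1\}$ and $\varphi(\alpha,s)=\min\{\alpha^+,(s-\alpha)^+\}$. Put
$$f_0=-y-\frac{s}{10},\qquad f_{2k-1}=y+x_k,\qquad f_{2k}=y-x_k+\varphi(x_k,s)\qquad(k\geq1).$$
The constraints are equi-Lipschitz and converge pointwise to $f_\infty=y$. For every compact set $S\subset c$ there is $a\in c_0$ with the following property. For each $b\in a+S$, the problem $(\mathcal P_b)$ has a solution at which all the $f_n$, $0\leq n\leq\infty$, are Fr\'echet-differentiable and have derivative $-1$ in one common direction.

No Fritz John multipliers exist at such a solution. By tightness, for every Borel probability measure on $c$ and every $\varepsilon>0$, some translate of this measure makes the rule fail with probability at least $1-\varepsilon$. In particular, the exceptional set is neither Gauss null nor Haar null.
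\end{example}

\begin{proof}
The elements of $S$ converge uniformly. So there is a sequence $r_k>0$ decreasing to $0$, with $r_1\geq1$ and $r_{k+1}\geq r_k/2$, such that
$$|\xi_n-\xi_\infty|<r_k/20\qquad\text{for }\xi\in S,\ n\in\{2k-1,2k\}.$$
Put $a_{2k-1}=\frac{21}{20}r_k$ and $a_{2k}=-\frac{19}{20}r_k$. For $b\in a+S$,
$$r_k<b_{2k-1}-b_\infty<\tfrac{11}{10}r_k,\qquad-r_k<b_{2k}-b_\infty<-\tfrac{9}{10}r_k.$$
Hence $\hat x=((r_k),b_\infty,0)$ is feasible.

Let $(x,y,s)$ be any feasible point, and put $\eta=b_\infty-y$. Then $\eta\geq0$, and for all $k$,
$$x_k\leq\tfrac{11}{10}r_k+\eta,\qquad x_k-\varphi(x_k,s)\geq\tfrac{9}{10}r_k-\eta.$$
Suppose that $0<s<1$, and choose $k$ with $4r_k\leq s<8r_k$. If $s\geq2x_k$, then $\varphi(x_k,s)\geq x_k$, and the second inequality gives $\eta\geq\frac9{10}r_k$. If $s<2x_k$, then $x_k>2r_k$, and the first inequality gives the same bound. So $\eta\geq s/10$, and this is also true when $s\leq0$. Therefore
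$$f_0(x,y,s)=-b_\infty+\eta-s/10\geq f_0(\hat x),$$
and $\hat x$ is a solution.

Since $\varphi$ vanishes near $(r_k,0)$, each $f_n$ is affine on some neighbourhood of $\hat x$. Its derivative in the direction $(0,-1,20)$ is $-1$, for all $0\leq n\leq\infty$.
\end{proof}

The second example shows that a generic centre without noise is not enough for nonconvex problems, even under $(H)$.

\begin{example}\label{ex2}
Let $\psi$ be an increasing homeomorphism of $[0,1]$ which is differentiable, with a bounded derivative vanishing on a dense $G_\delta$ set. Such functions were constructed by Pompeiu \cite{Po}. Take $\Omega=(0,1)$, $f_0(x)=-x$, and $f_n=\psi$ for all $n\geq1$. On the open set $U=\{b\in c:0<\inf_nb_n<1\}$, the solution is $\hat x(b)=\psi^{-1}(\inf_nb_n)$. This map is continuous and open, so $\psi'(\hat x(b))=0$ for $b$ in a residual subset of $U$. For these $b$, condition $(ii)$ fails at $u=1$ for every $\lambda$.
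\end{example}

The last example shows that the multipliers of Theorem \ref{thm2} may have to have infinite support, and that its exceptional set may be dense in an open set.

\begin{example}\label{ex3}
On $\Omega=E=\ell^2$, take $f_0(x)=-\sum_{k\geq1}2^{-k}x_k$ and $f_n(x)=x_1^2+\dots+x_n^2$, so that $f_\infty(x)=\|x\|^2$. Suppose that $\inf_nb_n>0$. A solution $\hat x$ exists by weak compactness, and any multiplier satisfies
$$2^{-k}=2\hat x_k\Big(\lambda_\infty+\sum_{n\geq k}\lambda_n\Big)\qquad(k\geq1).$$
For typical $b$ we have $\lambda_\infty(b)=0$ by Theorem \ref{thm2}, so infinitely many $\lambda_n(b)$ are positive. On the other hand, suppose that $b_n>b_\infty$ for all large $n$, which is the case for a dense set of $b$. Then $f_n(\hat x)\leq\|\hat x\|^2\leq b_\infty<b_n$ for these $n$. The corresponding $\lambda_n$ vanish, so every multiplier has $\lambda_\infty>0$.
\end{example}

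\end{document}
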